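# RATE-OPTIMAL DESIGNS FOR STOCHASTIC ROOT-FINDING UNDER ROUGH GAUSSIAN PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the solution of $k$ equations in $d$ unknowns from noisy evaluations. The regression function has a Gaussian process prior with an isotropic correlation such as $\exp(-\lambda|x-x'|^p)$, $0<p<2$, and a mean that is Hölder of some order above $p/2$. When $d>kp/2$, roots exist with positive probability, and we construct a sequential design that almost surely converges to a root if there is one. Given that a root exists, the residual after $n$ observations is $O_P(n^{-1/2})$, the distance to the set of roots is $O_P(n^{-1/p})$, and the cumulative squared deviation from target is $O_P(\log n)$. Without noise, $O_P(\log(1/\varepsilon))$ evaluations give residual $\varepsilon$. The design uses only $d$, $k$, the noise level and a compact admissible range for $p$. For normal errors, all four orders are optimal, even among designs that know the prior. Nevertheless, no design attains the normal limit of efficient stochastic approximation.

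*Key words and phrases:* Average-case complexity, branching process, Gaussian process, nonlinear systems, sequential design, stochastic approximation.

## 1. Introduction

Many experiments are run to find settings at which a system meets its targets. Often several responses must be brought to target together, each is measured with error, and nothing says in which direction an input should be moved. Gaussian process models are attractive in this situation because they impose no shape on the response. This article determines how fast a root can be found under a standard family of such models.

Let $M$ be an unknown function from $D=[0,1]^d$ to $\mathbb R^k$. At a design point $x_i$ we observe
$$y_i=M(x_i)+e_i, \tag{1.1}$$
where the errors are independent and identically distributed, independent of $M$, with mean zero and covariance $\sigma^2I$. A sequential design chooses each $x_i$ from the earlier data, possibly with randomization. After $n$ observations it reports an estimate $\hat\theta_n\in D$ of a point of $Z=\{x\in D:M(x)=0\}$.

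The classical theory begins with Robbins and Monro (1951). It assumes a nonsingular derivative at the root and a global condition that drives the recursion toward it. Efficient procedures then satisfy
$$\sqrt n\,M(\hat\theta_n)\to N(0,\sigma^2I) \tag{1.2}$$
in distribution (Lai and Robbins (1979), Wei (1987), Polyak and Juditsky (1992)). In one dimension, Lai and Robbins also showed that the cost $\sum_{i\le n}|M(x_i)|^2$ can be held to order $\log n$. Bisection methods, such as those of Frazier, Henderson and Waeber (2019) and Yu, Banerjee and Ritov (2025), dispense with the derivative but rely on a single change of sign along a line.

Joseph, Tian and Wu (2007) brought Gaussian processes into the problem to protect against a wrong parametric model. For $d=k=1$ they modeled the secant slope of $M$ by a process with correlation $\exp(-\lambda|x-x'|^p)$, $0<p\le2$, and suggested that Gaussian process modeling should also serve in several variables. We pursue that suggestion, with the process placed on $M$ itself so that neither a root nor a linear factor is built in. For $p<2$ the paths are rough, and neither derivatives nor monotonicity are available. There may even be more equations than unknowns.

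Under the assumptions of Section 2, with $p<\min(2,2d/k)$, we show that the classical orders $n^{-1/2}$ and $\log n$ are still attained whenever a root exists. Their constants depend on $d$ and $k$, but the orders do not. For normal errors we prove matching lower bounds, and we show that (1.2) is impossible.

The closest earlier results concern the average-case complexity of zero finding under Wiener-type measures (Graf, Novak and Papageorgiou (1989), Novak and Ritter (1992), Novak, Ritter and Woźniakowski (1995)). They treat one equation in one unknown, with exact evaluations. For systems, the worst case is much harder: Hirsch, Papadimitriou and Vavasis (1989) showed that fixed points of Lipschitz maps can require of order $\varepsilon^{-(d-2)}$ exact evaluations. Gaussian process designs for contours go back to Ranjan, Bingham and Michailidis (2008), and Bect, Bachoc and Ginsbourger (2019) proved consistency for a class of related designs. For the different problem of maximizing a Brownian path from noisy data, Wang, Tan and Scarlett (2020) gave bounds that agree up to logarithmic factors.

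Section 2 describes the prior, and Section 3 the design. Section 4 gives its rates of convergence, Section 5 the lower bounds, and Section 6 some remaining questions. Proofs are collected in the Appendix.

## 2. Modeling

Let $0<p<2$ and $H=p/2$. We assume that
$$M=F+G. \tag{2.1}$$
The mean $F$ is deterministic and Hölder continuous of some order greater than $H$. The $k$ components of $G$ are independent copies of a centered stationary Gaussian field on $\mathbb R^d$. Its spectral density $f$ is continuous and positive, and for some $c_f,\alpha>0$,
$$f(\omega)=c_f|\omega|^{-d-p}\{1+O(|\omega|^{-\alpha})\},\qquad|\omega|\to\infty. \tag{2.2}$$
We use the continuous version of $G$. All vector and matrix norms are Euclidean.

The covariance $\tau^2\exp(-\lambda|x-x'|^p)$ satisfies these conditions, because its spectral density is proportional to an isotropic stable density, for which (2.2) holds with $\alpha=p$ (Kolokoltsov (2000)). So does the Matérn covariance with smoothness $H$, for which $f(\omega)\propto(\lambda^2+|\omega|^2)^{-H-d/2}$.

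Let $\mathcal R$ be the event that $Z$ is nonempty. Then $P(\mathcal R)>0$ if $d>kH$, and $P(\mathcal R)=0$ if $d<kH$. This dichotomy is familiar (Biermé, Lacaux and Xiao (2009)), and in our setting it follows from Lemma 4 and (A.9). Thus the condition $p<2d/k$ only removes problems that have no solution, apart from the boundary case $d=kH$, which we do not treat.

We need to separate the scales of $G$. Let $\psi\ge0$ be smooth, radial and supported in the unit ball, with $\int\psi^2=1$. Let $W$ be an $\mathbb R^k$-valued white noise on $\mathbb R^d\times(0,1]$.

**Lemma 1.** *There are $w_0>0$ and $s_0\in(0,1]$ such that, with $w(s)^2=w_0^2\{1-(s/s_0)^{\alpha/2}\}_+$, the field $G$ has the law of $G_0+G_1$, where*
$$G_0(x)=\int_0^1\!\!\int_{\mathbb R^d}w(s)\,s^{H-(d+1)/2}\,\psi\Big(\frac{x-y}{s}\Big)W(dy,ds). \tag{2.3}$$
*Here $G_1$ is a stationary Gaussian field independent of $W$, and $E|G_1(x)-G_1(y)|^2\le C|x-y|^{2H'}$ on $D$ for some $H'\in(H,1)$.*

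We may therefore take $G=G_0+G_1$. Decompositions of this kind are used for log-correlated fields by Junnila, Saksman and Webb (2019).

## 3. A Backtracking Design

The design searches a sequence of trees of nested balls. It has three constants: $R=2^m\ge64$ with $m$ an integer, $A\ge2$, and $N\ge1$. Put $r_j=R^{-j}$, fix a unit vector $\iota$, and let
$$\Lambda=\{z\in(5/R)\mathbb Z^d:\ 1/4\le|z|\le1/2\}.$$

A *node* $v$ of depth $j$ has a center $x_v$, a closed ball $B_v=B(x_v,r_j)\subset D$, and a tolerance $\varepsilon_v$. Its *children* have depth $j+1$ and centers $x_v+r_jz$, $z\in\Lambda$. Each child receives the tolerance $2^{-i}\varepsilon_v$, where the *label* $i$ is drawn independently and uniformly from $\{1,\ldots,m\}$.

To test $v$, take $n_v=\max\{1,\lceil N\sigma^2/\varepsilon_v^2\rceil\}$ observations at each of $x_v$ and $x_v'=x_v+r_j\iota/8$. Call the two averages $\bar y_v$ and $\bar y_v'$. The node *passes* if
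$$|\bar y_v|\le A\varepsilon_v\qquad\text{and}\qquad|\bar y_v'-\bar y_v|\ge\varepsilon_v/A. \tag{3.1}$$
The first condition asks that the response be near target. The second asks that it vary enough inside the ball. Together they select the labels that suit the unknown roughness.

To *search* $v$, test it. If it passes, search its children one after another in a fixed order. The search of $v$ ends if $v$ fails or if the searches of all its children have ended.

The *starting nodes* of depth $j\ge1$ are all combinations of a center in $r_j\{1,\ldots,R^j-1\}^d$ and a tolerance in $\{2^{-i}:0\le i\le mj\}$. Each has its own tree. The design lists the starting nodes by increasing depth and searches them in turn.

The estimate $\hat\theta_n$ is the center of the deepest node that has passed in the current tree, with ties resolved in favor of the earliest. If none has passed, it is the center of the starting node. The design does not need $n$ in advance and never computes a posterior distribution.

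## 4. Convergence

Attach errors and labels to all nodes in advance, so that every test has an outcome whether or not it is performed. Call a node *immortal* if it begins an infinite line of descent consisting of passing nodes. By König's lemma, the search of a node continues forever exactly when the node is immortal.

For the analysis only, give each node of these trees one *spare child*. It has center $x_v+3r_j\iota/4$, a random label, and descendants formed by the ordinary rule. The design never visits it, and it does not count toward the immortality of its parent.

Condition on $G_1$ and put $F_1=F+G_1$. By Kolmogorov's criterion, $F_1$ is almost surely Hölder of an order greater than $H$. Let $U_j$ be the part of (2.3) with $s>r_j$, and set
$$X_j=F_1+U_j,\qquad L_j=U_{j+1}-U_j,\qquad\ell_j=w_0r_j^H.$$
Choose $j_*$ so that, for $j\ge j_*$, we have $w(s)^2\ge w_0^2/2$ when $s\le r_j$, and $|F_1(x)-F_1(y)|\le\ell_j$ when $|x-y|\le r_j$. The *state* of a node of depth $j$ consists of
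$$a_v=\frac{|X_j(x_v)|}{\ell_j},\quad g_v=\frac{r_j}{\ell_j}\sup_{B_v}|\nabla U_j|,\quad b_v=\frac{\varepsilon_v}{\ell_j},\quad u_v=\max(a_v,g_v,b_v,b_v^{-1}).$$

The *private randomness* of $v$ consists of $W$ on $B(x_v,2r_j)\times(0,r_j]$, the errors at $v$ and its descendants, and the labels of its strict descendants. Let $\mathcal P_v$ be generated by all the remaining randomness.

In the next three lemmas, $p$ lies in a given interval $[p_0,p_1]$ with
$$0<p_0\le p_1<\min(2,2d/k), \tag{4.1}$$
and probabilities are conditional on $G_1$. The constants $R$, $A$ and $N$ are chosen in the proofs of Lemmas 2 and 3, and depend only on $d,k,p_0,p_1$.

**Lemma 2.** *For every $K<\infty$ there is $c(K)>0$ such that every node $v$ of depth at least $j_*$ satisfies $P(v\text{ is immortal}\mid\mathcal P_v)\ge c(K)$ on $\{u_v\le K\}$.*

**Lemma 3.** *Fix a starting node and search it. Let $\mathcal V_j$ be the set of nodes of depth $j$ that are ever visited. Let $Y_j$ be the largest value of $u$ among the spare children of passing nodes in $\mathcal V_j$, or zero if there are none. Then $\sup_jEY_j^2<\infty$, and*
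$$\sup_jE\sum_{v\in\mathcal V_j}\{(1+b_v^{-2})(1+a_v^2+g_v^2)+b_v^2\}<\infty.$$

In particular, the expected number of nodes visited at each depth is bounded, dead ends included. Linear expected search times are known for trees with independent branches (Karp and Pearl (1983), Stone and Sipala (1986)). The difficulty here is that a node inherits an unbounded state that the design cannot observe.

**Lemma 4.** *Almost surely, every infinite line of passing nodes converges to a root, and $\mathcal R$ occurs if and only if some starting node is immortal. Moreover, $P(\mathcal R)>0$.*

The proof finds, around every point, scales at which the field oscillates moderately. This idea comes from the study of hitting problems by Talagrand (1998).

**Theorem 1.** *Assume (1.1), the model of Section 2, and $p\in[p_0,p_1]$ with (4.1). There are $R,A,N$, depending only on $d,k,p_0,p_1$, such that the design of Section 3 has the following properties conditionally on $\mathcal R$.*

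(i) *Almost surely, $x_n$ and $\hat\theta_n$ converge to a root.*

(ii) *If $\sigma>0$, then*
$$|M(\hat\theta_n)|=O_P(n^{-1/2}),\quad\operatorname{dist}(\hat\theta_n,Z)=O_P(n^{-1/p}),\quad\sum_{i=1}^n|M(x_i)|^2=O_P(\log n).$$

(iii) *If $\sigma=0$, then $\min\{n:|M(x_n)|\le\varepsilon\}=O_P(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

The errors in Theorem 1 need not be normal.

## 5. Optimality

In this section the errors are normal and the model is that of Section 2. Designs and estimators are arbitrary, and may use $F$, $f$, $\sigma$ and $n$. Constants depend on the model and on $\sigma$, but not on the design, the estimator or $n$.

A rough Gaussian path has exceptional places where its oscillation over distance $r$ is of order $r^H\sqrt{\log(1/r)}$. A design that found such a place might locate a root more accurately than $n^{-1/p}$. The next lemma rules this out.

**Lemma 5.** *Let $\sigma>0$. For $0<t\le1$ and $r=tn^{-1/p}$,*
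$$E\sup_{y\in D,\ |y-\hat\theta_n|\le r}|M(y)-M(\hat\theta_n)|\le Ct^Hn^{-1/2}.$$

**Theorem 2.** *If $\sigma>0$, then for $n\ge2$ and $0<t\le1$,*
$$P\{|M(\hat\theta_n)|\le tn^{-1/2}\}\le Ct^k, \tag{5.1}$$
$$P\{\operatorname{dist}(\hat\theta_n,Z)\le tn^{-1/p}\}\le Ct^{p/4}, \tag{5.2}$$
$$P\Big\{\sum_{i\le n}|M(x_i)|^2\le t\log n\Big\}\le Ct^{k/2}. \tag{5.3}$$
*If $\sigma=0$, then for $0<\varepsilon<1$,*
$$P\Big\{\min_{i\le n}|M(x_i)|\le\varepsilon\Big\}\le\frac{Cn}{\log(1/\varepsilon)}. \tag{5.4}$$

When $d>kH$, dividing by $P(\mathcal R)$ gives the same bounds conditionally on $\mathcal R$. Hence none of the four orders in Theorem 1 can be improved. The classical limit law, however, is lost. Let $\Psi$ be the $\chi_k^2$ distribution function.

**Theorem 3.** *Let $\sigma>0$ and $d>kp/2$. There is $\kappa>0$ such that every sequence of designs and estimators satisfies*
$$\limsup_{n\to\infty}P\{n|M(\hat\theta_n)|^2\le\sigma^2\mid\mathcal R\}\le\Psi(1)-\kappa.$$
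*In particular, (1.2) cannot hold conditionally on $\mathcal R$.*

The reason is that, on a rough path, efficiency forces nearly all observations to lie very close to the final estimate. The early observations would then have been placed more accurately than the data available at the time allowed.

Finally, the rate $n^{-1/2}$ requires a sequential design.

**Proposition 1.** *Let $\sigma>0$ and let the design points be chosen before the experiment. If $\varepsilon_n=o(n^{-1/(k+2)})$, then $P\{|M(\hat\theta_n)|\le\varepsilon_n\}\to0$ for every estimator.*

## 6. Conclusions

Under the rough Gaussian priors of Section 2 with $d>kp/2$, a solvable system can be solved at the Robbins–Monro rate and at logarithmic cost, without knowing the mean, the covariance or the exact roughness. With normal errors, roughness leaves these orders optimal but makes full efficiency impossible.

The upper bounds hold in probability and are asymptotic. Their constants, and the time spent before an immortal starting node is reached, may be very large in high dimensions. We make no claim about small samples. We have not treated the smooth case $p=2$, product correlations or binary responses. The best value of $\kappa$ in Theorem 3 is open.

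## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line.

**Proof of Lemma 1.**

Let $\phi=\psi*\psi$. Then $0\le\phi\le\phi(0)=1$, and $\phi$ vanishes outside the ball of radius 2. Its spectral density $\tilde\phi(|\omega|)$ is nonnegative and rapidly decreasing. Each component of $G_0$ has covariance
$$\int_0^1w(s)^2s^{2H-1}\phi(h/s)\,ds \tag{A.1}$$
and spectral density $f_0(\omega)=\int_0^1w(s)^2s^{2H+d-1}\tilde\phi(s|\omega|)\,ds$.

Choose $w_0$ so that $w_0^2t^{2H+d-1}\tilde\phi(t)/c_f$ is a probability density on $(0,\infty)$, and let $T$ have this density. Then
$$f_0(\omega)=c_f|\omega|^{-d-p}\Big[1-E\min\{1,(T/(s_0|\omega|))^{\alpha/2}\}\Big].$$
The expectation lies between two positive multiples of $\min\{1,(s_0|\omega|)^{-\alpha/2}\}$. By (2.2), $f_0\le f$ outside a ball that does not depend on $s_0\le1$. Inside that ball, $f_0\le Cs_0^{2H+d}\le f$ if $s_0$ is small. Hence
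$$0\le f-f_0\le C(1+|\omega|)^{-d-p-\alpha/2}.$$
Give $G_1$ the spectral density $f-f_0$, and take $H<H'<\min(1,H+\alpha/4)$. ∎

**Independence within a tree.**

A child's ball lies in its parent's ball. Balls of siblings of depth $j$, including the spare, are at least $3r_j$ apart, and they are at least $4r_j$ from the parent's two test points. The kernel at scale $s$ in (2.3) has radius $s$. These facts have three consequences.

(a) The state of $v$ is $\mathcal P_v$-measurable. The tests of $v$ and its descendants are functions of $\varepsilon_v$, the restriction of $X_j$ to $B_v$, and the private randomness of $v$.

(b) The tests of all other nodes in the tree do not involve that private randomness, and neither do their states. In particular, the event that the search of this tree visits $v$ belongs to $\mathcal P_v$.

(c) If neither of two nodes descends from the other, their private randomness is independent.

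**Proof of Lemma 2.**

Condition on $\mathcal P_v$ and rescale so that $x_v=0$ and $r_j=\ell_j=1$. Write $\rho=1/R$, $X=X_j$ and $L=L_j$. The covariance of a component of $L$ is (A.1) restricted to $\rho<s\le1$, with a weight $w^2$ between $1/2$ and 1. Its variance is bounded above and below uniformly in $R$. All estimates below are uniform in $p\in[p_0,p_1]$.

*Step 1: one child.* A derivative of $L$ of order $i\ge1$ has variance at most $C\rho^{2H-2i}$. The Sobolev inequality on a ball of radius $\rho$ therefore gives
$$E\,\rho^{1-H}\sup_{B(z,\rho)}|\nabla L|\le C_0,$$
with $C_0\ge1$ independent of $R$. Put $K_0=8C_0$. Suppose that $u_v\le K$, where $K\ge K_0$. Then $|X|\le2K+1$ on the unit ball.

Let $E_z$ be the event that the child at $z\in\Lambda$ has $u\le K/2$. Write $L=\varrho(\cdot-z)L(z)+\tilde L$, where $\varrho$ is the correlation function of $L$ and $\tilde L$ is independent of $L(z)$. By Jensen's inequality the preceding bound also holds for $\tilde L$. Moreover,
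$$\rho^{1-H}\sup|\nabla\varrho|\le C\rho^{1-H}\int_\rho^1s^{2H-2}ds\to0\quad\text{as }R\to\infty.$$
Take $R$ so large that this is at most $1/32$, and that $R^H\ge8$ and $R^{1-H}\ge8$. Consider three independent events.

- The event $|X(z)+L(z)|\le\rho^H$ has probability at least $c_K\rho^{kH}$, with $c_K$ independent of $R$.
- The event $\rho^{1-H}\sup_{B(z,\rho)}|\nabla\tilde L|\le K_0/4$ has probability at least $1/2$.
- The event that the child's value $b_vR^H2^{-i}$ of $b$ lies in $[2/K,K/2]$ has probability at least $1/m$. Indeed, the available multipliers $R^H2^{-i}$ include one in $[1/4,1/2]$ and one in $[2,4]$.

On their intersection the child has $a\le1$ and $g\le K/8+(2K+2)/32+K_0/4\le K/2$. Thus
$$P(E_z)\ge c_K\rho^{kH}/(2m). \tag{A.2}$$

*Step 2: many children.* Take $K=K_0$. For distinct $z,z'\in\Lambda$, the distance $\delta=|z-z'|$ lies in $[5\rho,1]$. The scales between $\delta/5$ and $\delta/2$ contribute at least $c\delta^{2H}$ to the variance of $L$ and nothing to its covariance at $z,z'$. That covariance is nonnegative. Hence the joint density of $L(z),L(z')$ is at most $C\delta^{-kH}$. Only a bounded number of labels is compatible with $E_z$, so
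$$P(E_z)\le C\rho^{kH}/m,\qquad P(E_z\cap E_{z'})\le C\rho^{2kH}\delta^{-kH}/m^2.$$

Let $S=\sum_z1_{E_z}$ and $\bar S=R^{d-kH}/m$. Since $kH<d$, for large $R$ we have $ES\ge c\bar S$ and $ES^2\le C\bar S^2$. The Paley–Zygmund inequality gives $P(S\ge c_1\bar S)\ge2c_1$, with $c_1>0$ independent of $R$. Fix $R$ so large that $S_0=\lceil c_1\bar S\rceil$ satisfies $c_1S_0>1$.

Let $\bar e_v,\bar e_v'$ be the average errors in the test of $v$, and put $\eta_v=(|\bar e_v|+|\bar e_v'|)/\varepsilon_v$. Then
$$E(\eta_v^2\mid\mathcal P_v)\le4k/N,\qquad P\{\eta_v>1/(2A)\mid\mathcal P_v\}\le16kA^2/N. \tag{A.3}$$
The node passes if $\eta_v\le1/(2A)$, $|M(0)|\le(A-1)/K_0$, and $|M(\iota/8)-M(0)|\ge2K_0/A$. The vector $M(0)$ is normal with bounded mean and variance, and the difference is normal with variance bounded below. Choose $A$, and then $N$, so that the probability of failing is at most $c_1$ and $16kA^2/N\le1/2$. Any larger $N$ also works.

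With probability at least $c_1$, therefore, $v$ passes and has at least $S_0$ children with $u\le K_0$. Define
$$\pi_0=1,\qquad\pi_{l+1}=c_1\{1-(1-\pi_l)^{S_0}\}.$$
By (a)–(c) and induction, a node with $u\le K_0$ begins a line of $l$ passing nodes with conditional probability at least $\pi_l$. Since $c_1S_0>1$, the limit of $\pi_l$ is positive. This proves the lemma for $K\le K_0$.

*Step 3: general states.* Let $K>K_0$ and fix $z\in\Lambda$. By (A.2), for a large $T=T(K)$ the event $E_z\cap\{|L(0)|+|L(\iota/8)|\le T\}$ has probability bounded below. The scales below $\rho$ add independent nondegenerate normal vectors at $0$ and $\iota/8$, independently of $L$ and the labels. So, with a further conditional probability bounded below in terms of $K$, we have
$$|M(0)|\le b_v,\qquad|M(\iota/8)-M(0)|\ge2b_v,\qquad\eta_v\le1/(2A).$$
Then $v$ passes and has a child with $u\le K/2$. By (b), the assertion for $K/2$ implies the assertion for $K$. Finitely many halvings complete the proof. ∎

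**Proof of Lemma 3.**

The expectations are finite at each fixed depth, so it suffices to consider $j\ge j_*$ at or below the starting node. Put
$$\xi_v=\ell_j^{-1}\Big\{\sup_{B_v}|G_0-U_j|+\sup_{B_v}|L_j|+r_j\sup_{B_v}|\nabla L_j|\Big\}.$$
This variable is independent of $\mathcal P_v$. After rescaling, Dudley's entropy bound shows that each of its moments is bounded uniformly in $v$.

Write $E_v$ for expectation given $\mathcal P_v$. Let $\sum'$ denote the sum over all children $v'$ of $v$, including the spare, multiplied by the indicator that $v$ passes. We bound the components of the state in turn.

First, $g_{v'}\le R^{H-1}(g_v+\xi_v)\le(g_v+\xi_v)/8$. Choose $q\ge4$ with $(|\Lambda|+1)4^{-q}\le1/4$. Then
$$E_v{\sum}'g_{v'}^q\le g_v^q/4+C.$$

Second, $\bar y_v/\ell_j$ has a bounded conditional density, so $v$ passes with conditional probability at most $\min(1,Cb_v^k)\le Cb_v$. As $b_{v'}\ge b_v/R$,
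$$E_v{\sum}'b_{v'}^{-q}\le Cb_v^{1-q}\le b_v^{-q}/2+C.$$

Third, if $v$ passes and $\eta_v\le1/(2A)$, the second condition in (3.1) gives $b_v\le2A(1+g_v+2\xi_v)$. In all cases $b_{v'}\le Rb_v$. Increase $N$ so that $(|\Lambda|+1)R^q\,16kA^2/N\le1/2$. By (A.3),
$$E_v{\sum}'b_{v'}^q\le b_v^q/2+C(1+g_v^q).$$

For a small fixed $\delta>0$, the function $\Phi_v=g_v^q+b_v^{-q}+\delta b_v^q$ consequently satisfies
$$E_v{\sum}'\Phi_{v'}\le\Phi_v/2+C. \tag{A.4}$$
Finally, if $v$ passes, then $a_v\le(A+\eta_v)b_v+\xi_v$, while $a_{v'}\le R^H(1+a_v+g_v+\xi_v)$. Since $q\ge4$,
$$E_v{\sum}'(u_{v'}^2+a_{v'}^2/b_{v'}^2)\le C(1+\Phi_v). \tag{A.5}$$

Let $\nu_j=E|\mathcal V_j|$ and $\Sigma_j=E\sum_{v\in\mathcal V_j}\Phi_v$. The search never leaves the subtree of an immortal node, so *at most one node of $\mathcal V_j$ is immortal*. By (b) and Lemma 2,
$$c(K)\,E\,\#\{v\in\mathcal V_j:u_v\le K\}\le1.$$
Use (A.5) and Markov's inequality for the nodes with $u_v>K$. Together with (b) and (A.4), this gives
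$$\Sigma_{j+1}\le\Sigma_j/2+C_1\nu_j,\qquad\nu_{j+1}\le1/c(K)+C_1(\Sigma_j+\nu_j)/K^2,$$
where $C_1$ does not depend on $K$. For a sufficiently large fixed $K$,
$$\Sigma_{j+1}+4C_1\nu_{j+1}\le\tfrac34(\Sigma_j+4C_1\nu_j)+4C_1/c(K).$$
Thus $\Sigma_j$ and $\nu_j$ are bounded. Both assertions now follow from (A.5) and $g_v^2/b_v^2\le g_v^4+b_v^{-4}$. ∎

**Proof of Lemma 4.**

Tolerances at least halve in each generation. Suppose an infinite passing line converges to $x$ with $|M(x)|>\delta>0$. Then $|\bar e_v|>\delta/2$ at all its sufficiently deep nodes. Given the labels, these events are independent across nodes, and their probabilities, at most $C\varepsilon_v^2/\delta^2$, tend to zero uniformly with depth within a tree. A node begins at most $|\Lambda|^l$ lines of length $l$, so a union bound shows that almost surely no such line exists. This proves the first assertion. With Lemma 2 it also gives $P(\mathcal R)>0$.

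It remains to show that a root produces an immortal starting node. Partition $D$ into cubes of side $r_j$. For such a cube $Q$, let $Q^+$ be its $(\sqrt d+1)r_j$-neighborhood, and put
$$\zeta_Q=\ell_j^{-1}\Big\{\sup_Q|G_0-U_j|+r_j\sup_{Q^+}|\nabla U_j|\Big\}.$$
The entropy and Sobolev bounds used above give $E\zeta_Q\le C$.

Shift $W$ by a function whose $L^2$ norm on the layer $r_{i+1}<s\le r_i$ is $h_i$. By the Cauchy–Schwarz inequality, $L_i$ changes by at most $C\ell_ih_i$, and its gradient by at most $C\ell_ih_i/r_i$. Thus $\zeta_Q$ changes by at most
$$C\sum_iR^{-|i-j|\min(H,1-H)}h_i.$$
For a nested chain $Q_1\supset\cdots\supset Q_J$, the sum $\sum_{j\le J}\zeta_{Q_j}$ therefore has Lipschitz constant at most $C\sqrt J$ under such shifts. By Gaussian concentration it exceeds $KJ$ with probability at most $R^{-2dJ}$, if $K$ is large enough. There are $R^{dJ}$ chains. By the Borel–Cantelli lemma, almost surely every point of $D$ lies in a cube with $\zeta_Q\le2K$ at infinitely many depths.

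Apply this to a root $\theta$, at such a depth $j\ge j_*$. There is a starting node $v$ with $|x_v-\theta|\le\sqrt d\,r_j$ and $r_j^H/2\le\varepsilon_v\le r_j^H$. Since $X_j(\theta)=-(G_0-U_j)(\theta)$, we have $u_v\le K_1$ for a constant $K_1$.

Let $\mathcal G_j$ be generated by $W$ on $s>r_j$, the errors at depths less than $j$, and the labels at depths at most $j$. For a starting node of depth $j$, $u_v$ is $\mathcal G_j$-measurable and $\mathcal G_j\subset\mathcal P_v$. Let $\mathcal I$ be the event that some starting node is immortal. By Lemma 2, almost surely on $\mathcal R$ we have $P(\mathcal I\mid\mathcal G_j)\ge c(K_1)$ infinitely often. By Lévy's zero-one law, $P(\mathcal I\mid\mathcal G_j)\to1_{\mathcal I}$. Hence $\mathcal I$ holds almost surely on $\mathcal R$. ∎

**Proof of Theorem 1.**

By dominated convergence, it suffices to argue conditionally on $G_1$. On $\mathcal R$, the design reaches its first immortal starting node after finitely many observations. It then reaches the first immortal child of that node, and so on, and it never leaves the subtree of any of these nodes. The depth of the passing nodes is unbounded. Thus $x_n$ and $\hat\theta_n$ converge to the limit of this line, which is a root by Lemma 4. This proves (i).

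There are countably many starting nodes. We may therefore fix one and prove the rates on the event that it is the first immortal one. Lemma 3 applies to its search without conditioning on that event.

Let $v_j$ be the first node of depth $j$ to pass. Let $T_j$ be the number of observations used in this tree up to the end of that test. No deeper node has been visited by then, so Lemma 3 gives
$$E(T_j;\ v_j\text{ exists})\le E\sum_{i\le j}\sum_{v\in\mathcal V_i}2n_v\le C(j+\sigma^2\ell_j^{-2}). \tag{A.6}$$
Also $|M(x_{v_j})|/\ell_j\le\sum_{v\in\mathcal V_j}(a_v+\xi_v)$, which has bounded mean. Hence $|M(x_{v_j})|=O_P(\ell_j)$. For $\sigma=0$, taking the first $j$ with $\ell_j\le\varepsilon^2$ proves (iii).

Next we bound the distance to $Z$. Condition on everything except the private randomness of the spare children. This fixes the whole search and the states of the spares. By (a)–(c), the spares are then immortal independently, with the probabilities bounded in Lemma 2.

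Fix $l$ and $K$, and let $j$ be large. By Lemma 3, with probability at least $1-C/K^2$, at least half of $Y_{j-l},\ldots,Y_{j-1}$ are at most $K$. If any of the last $l$ ancestors of $v_j$ has an immortal spare, there is a root within $2r_{j-l}$ of $x_{v_j}$. Therefore
$$P\{v_j\text{ exists},\ \operatorname{dist}(x_{v_j},Z)>2R^lr_j\}\le C/K^2+\{1-c(K)\}^{l/2}.$$
Choosing first $K$ and then $l$ shows that $\operatorname{dist}(x_{v_j},Z)=O_P(r_j)$.

Now let $\sigma>0$, and let $J$ be the largest $j$ with $\sigma^2\ell_j^{-2}\le n$. Then $\ell_J\asymp n^{-1/2}$ and $r_J\asymp n^{-1/p}$. By (A.6), the probability that $v_{J-l}$ exists and $T_{J-l}>n/2$ is at most $CR^{-pl}+o(1)$. The earlier trees use at most $n/2$ observations, except with probability $o(1)$. In the other direction, a test at depth $J+l$ can be completed by time $n$ only if $b_v^2\ge R^{p(l-1)}$. By Lemma 3 this has probability at most $CR^{-p(l-1)}$.

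So, except with probability $CR^{-p(l-1)}+o(1)$, the estimate is one of $x_{v_{J-l}},\ldots,x_{v_{J+l}}$, and no node deeper than $J+l$ has been visited. This proves the first two rates in (ii).

A visited node contributes at most $C(1+b_v^{-2})(1+a_v+g_v+\xi_v)^2$ to $\sum|M(x_i)|^2$. By Lemma 3, each depth contributes a bounded amount in expectation. Since $J=O(\log n)$, the third rate follows. ∎

**Posterior bounds.**

In the remaining proofs the errors are normal. Given the data, the components of $M$ are independent Gaussian fields. Their covariance is the one obtained by treating the realized design as fixed. Let $V_n(x)$ be their posterior variance and $\mu_n$ the posterior mean of $G$.

Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of one component, with kernel sections $K_x$. Then
$$V_n(x)=\min_{c\in\mathbb R^n}\Big\{\Big\|K_x-\sum c_iK_{x_i}\Big\|^2+\sigma^2|c|^2\Big\}.$$
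For every $g$ in that space, the Cauchy–Schwarz inequality gives
$$g(x)^2\le V_n(x)\Big\{\|g\|^2+\sigma^{-2}\sum_{i\le n}g(x_i)^2\Big\}. \tag{A.7}$$
When $\sigma=0$, this holds without the sum for every $g$ that vanishes at the design points.

Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le\chi(0)=1$. Put $\chi_{x,s}=\chi((\cdot-x)/s)$. Since $f(\omega)\ge c(1+|\omega|)^{-d-p}$, the Fourier formula for the norm gives $\|\chi_{x,s}\|^2\le C_2s^{-p}$ for $s\le\sqrt d$. This is the local nondeterminism argument of Pitt (1978).

Let $\chi_0$ be smooth, compactly supported and equal to 1 on $D$. For $\sigma>0$, taking $g=\chi_0$ yields $1/V_n(x)\le C+n/\sigma^2$. Thus any point $\hat x$ chosen from the first $n\ge0$ observations satisfies, for all $z>0$,
$$P\{|M(\hat x)|\le z\}\le C\{(n+1)z^2\}^{k/2}. \tag{A.8}$$

**Proof of Lemma 5.**

Write $M=F+\mu_n+(G-\mu_n)$. Given the data, the last term is a centered Gaussian field with increment variances at most $C|h|^{2H}$. By Dudley's bound it contributes at most $Cr^H$, and so does $F$. It remains to bound the oscillation of $\mu_n$. We treat one component at a time.

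Put $\Delta_hg(y)=g(y+h)-g(y)$ for $y,y+h\in D$. Let $|h|^{2H}\beta(y)$ be the prior variance of $\Delta_hG(y)$ minus its posterior variance. Then $\beta\le C$. For a fixed design, this difference is the variance of the projection of $\Delta_hG(y)$ on the centered observations.

For $|h|\le s\le1$, let $\Xi_s$ be the part of (2.3) with scales at most $s$. By Lemma 1,
$$\operatorname{var}\Delta_h(G-\Xi_s)(y)\le C(|h|^2s^{2H-2}+|h|^{2H'})\le C|h|^{2H}(|h|/s)^{2(H'-H)}.$$
The covariance of $\Delta_h\Xi_s(y)$ with the $i$th observation is at most $C|h|^Hs^H$ in absolute value, and is zero unless $|x_i-y|\le3s$. The observations have covariance matrix at least $\sigma^2I$. Hence, for every realized design,
$$\beta(y)\le C_3(|h|/s)^{2(H'-H)}+Cs^{2H}\,\#\{i:|x_i-y|\le3s\},$$
where we may take $C_3$ to be an upper bound for $\beta$.

Given $0<u\le C_3$, choose $s$ to make the first term equal to $u/2$. By Markov's inequality, the Lebesgue measure of $\{y:\beta(y)>u\}$ is at most $Cns^{d+2H}/u$. This bound is trivial if $s>1$. It equals $Cn|h|^{d+2H}$ times a fixed negative power of $u$. For a sufficiently large fixed $q>d/H$, it follows that
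$$\int\beta(y)^{q/2}dy\le Cn|h|^{d+2H}.$$

As observations accumulate, $\Delta_h\mu_i(y)$ is a martingale with conditionally normal increments. Their conditional variances sum to $|h|^{2H}\beta(y)$. It can be written as a Brownian stochastic integral, so the Burkholder–Davis–Gundy inequality gives
$$\int E|\Delta_h\mu_n(y)|^qdy\le Cn|h|^{qH+d+2H}.$$

For a cube $Q$ of side $s$, a continuous $g$ and $qH>d$, the fractional Sobolev inequality (Di Nezza, Palatucci and Valdinoci (2012, Section 8)) states that
$$\sup_{y,y'\in Q}|g(y)-g(y')|^q\le Cs^{qH-d}\int_Q\!\int_Q\frac{|g(y)-g(y')|^q}{|y-y'|^{d+qH}}\,dy\,dy'.$$
Take a cube $Q\subset D$ of side $\min(2r,1)$ containing $D\cap B(\hat\theta_n,r)$. Enlarge the integral to all pairs in $D$ at distance at most $2\sqrt d\,r$, which removes its dependence on $\hat\theta_n$. The $q$th moment of the oscillation of $\mu_n$ on $Q$ is then at most
$$Cr^{qH-d}\int_{|h|\le2\sqrt d\,r}n|h|^{2H}dh\le Cr^{qH}\,nr^{2H}\le Cr^{qH}.$$
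Since $r^H=t^Hn^{-1/2}$, the lemma follows. ∎

**Proof of Theorem 2.**

Inequality (5.1) follows from (A.8). If a root lies within $tn^{-1/p}$ of $\hat\theta_n$, then either $|M(\hat\theta_n)|\le t^{H/2}n^{-1/2}$ or the supremum in Lemma 5 exceeds $t^{H/2}n^{-1/2}$. Each event has probability at most $Ct^{H/2}$, which proves (5.2).

Call $i$ small if $|M(x_i)|^2\le3t/i$. By (A.8) this has probability at most $Ct^{k/2}$. On the event in (5.3), the small indices carry at least half of $\sum_{i\le n}1/i$. Markov's inequality proves (5.3).

Let $\sigma=0$. We may assume that the design points are distinct. Put $z_i=\min_{l\le i}|M(x_l)|$. For $i\ge2$, let $x_{i'}$ be a nearest earlier point to $x_i$, at distance $\delta_i$. By (A.7) with $g=\chi_{x_i,\delta_i}$, we have $V_{i-1}(x_i)\ge c\delta_i^{2H}$. Consequently
$$E\log_+\{\delta_i^H/|M(x_i)|\}\le C,\qquad\text{and also}\qquad E\log_+(1/z_1)\le C.$$

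Call $i$ a record if $\log(z_{i-1}/z_i)>1$, and put $\gamma_i=z_{i-1}/\delta_i^H$. For a record,
$$\log\frac{z_{i-1}}{z_i}=\log\gamma_i+\log\frac{\delta_i^H}{|M(x_i)|},\qquad|M(x_i)-M(x_{i'})|\ge\tfrac12\gamma_i\delta_i^H.$$
Let $i_1<i_2<\cdots$ be the records with $e^l\le\gamma_i<e^{l+1}$. The function $\mu_n$ interpolates $M-F$ at the design points. So, for $l$ above a constant $l_0$, each of these records has $|\mu_n(x_i)-\mu_n(x_{i'})|\ge e^l\delta_i^H/4$. They also satisfy $\delta_{i_b}^H\le e^{1-(b-a)}\delta_{i_a}^H$ for $a<b$.

The prior covariance of two increments of lengths $\delta'\le\delta$ is bounded in absolute value by
$$C\int_0^\infty\min(1,\delta u)\min(1,\delta'u)\,u^{-1-2H}du\le C(\delta\delta')^H(\delta'/\delta)^{c}.$$
The normalized increment functionals of these records therefore have a Gram matrix with entries at most $Ce^{-c|a-b|}$, and hence with bounded operator norm. It follows that the number of these records is at most $Ce^{-2l}\|\mu_n\|^2$, where the squared norm is summed over components. Summing over $l$ gives
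$$\sum_{\text{records}}\log_+\gamma_i\le Cn+C\|\mu_n\|^2.$$
Now $\|\mu_n\|^2$ is the sum of the squared standardized prediction errors, so its mean is $kn$. Every index that is not a record has $\log(z_{i-1}/z_i)\le1$. Therefore $E\log_+(1/z_n)\le Cn$, and Markov's inequality proves (5.4). ∎

**Proof of Theorem 3.**

Let $\mathcal E=\{|M(\hat\theta_n)|\le\sigma/\sqrt n\}$, let $\pi$ be its posterior probability, and put $V=V_n(\hat\theta_n)$. By Anderson's inequality,
$$\pi\le\Psi\{\sigma^2/(nV)\}\le\Psi(1+C/n).$$
For $0<\delta\le1/2$, let $\mathcal A=\{\pi>\Psi(1-\delta)\}$. We first show that $\mathcal A$ has small probability when $\delta$ is small.

Let $r=tn^{-1/p}$ with $t\le1$, and let $\varphi$ be the fraction of design points farther than $r$ from $\hat\theta_n$. Apply (A.7) to $g=(1-\sqrt\delta)\chi_0+\sqrt\delta\,\chi_{\hat\theta_n,r}$. This gives
$$\sigma^2/(nV)\le1-\sqrt\delta\,\varphi+C\delta t^{-p}+C/n.$$
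On $\mathcal A$ the left side exceeds $1-\delta$, so $\varphi\le C\sqrt\delta\,t^{-p}$ for $n\ge1/\delta$.

Fix $0<\vartheta<1$ and draw $I$ independently and uniformly from $\{1,\ldots,\lceil\vartheta n\rceil\}$. On $\mathcal E$, at least one of the following holds: $|x_I-\hat\theta_n|>r$; the supremum in Lemma 5 exceeds $\sigma/\sqrt n$; or $|M(x_I)|\le2\sigma/\sqrt n$. By the bound on $\varphi$, Lemma 5 and (A.8), for large $n$,
$$\Psi(1/2)P(\mathcal A)\le P(\mathcal E\cap\mathcal A)\le C\sqrt\delta\,t^{-p}/\vartheta+Ct^H+C\vartheta^{k/2}.$$
Choose $\vartheta$ and $t$, and then $\delta$, so that $P(\mathcal A)\le P(\mathcal R)/2$ for all large $n$. These choices do not depend on the design.

Fix $0<\delta_0<\Psi(1/2)$. If $\pi\ge\delta_0$, then the posterior normal law of $M(\hat\theta_n)$ has mean $O(n^{-1/2})$ and variance $O(1/n)$, with constants depending on $\delta_0$. The posterior probability that $\min_D|M|\le n^{-1/4}$ is then $1-o(1)$, uniformly. By continuity, $P(\min_D|M|\le n^{-1/4})\to P(\mathcal R)$. Hence $\limsup P(\pi\ge\delta_0)\le P(\mathcal R)$. Finally,
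$$\pi\le\delta_0+\Psi(1-\delta)1_{\{\pi\ge\delta_0\}}+\{\Psi(1+C/n)-\Psi(1-\delta)\}1_{\mathcal A}.$$
Take expectations, let $n\to\infty$, and then let $\delta_0\to0$. We obtain
$$\limsup P(\mathcal E)\le P(\mathcal R)\{\Psi(1)+\Psi(1-\delta)\}/2.$$
The theorem holds with $\kappa=\{\Psi(1)-\Psi(1-\delta)\}/2$. ∎

**Proof of Proposition 1.**

Let $Q\subset D$ be a small cube with side $s$ and center $x$, and let $\varrho$ be the correlation function of $G$. On $Q$ write $M(y)=\varrho(y-x)M(x)+\tilde M(y)$. Then $\varrho\ge1/2$, $\tilde M$ is independent of $M(x)$, and $E\sup_Q|\tilde M|^k\le Cs^{kH}$. Since $M(x)$ has a bounded density,
$$P\Big(\min_Q|M|\le\varepsilon\Big)\le C(\varepsilon+s^H)^k. \tag{A.9}$$
Taking $\varepsilon=0$ and summing over cubes shows that $P(\mathcal R)=0$ when $d<kH$.

Now let $\varepsilon=\varepsilon_n$, fix $T\ge1$, and define $s$ by $C_2s^{-p}=1/(2T^2\varepsilon^2)$. If $V_n(\hat\theta_n)>T^2\varepsilon^2$, the posterior probability that $|M(\hat\theta_n)|\le\varepsilon$ is at most $CT^{-k}$. Otherwise, (A.7) with $g=\chi_{\hat\theta_n,s}$ shows that at least $\sigma^2/(2T^2\varepsilon^2)$ design points lie within $s$ of $\hat\theta_n$.

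Partition $D$ into cubes of side comparable to $s$. At most $CnT^2\varepsilon^2$ of them contain a point with this property, and these cubes are determined before the experiment. By (A.9),
$$P\{|M(\hat\theta_n)|\le\varepsilon\}\le CT^{-k}+Cn(T\varepsilon)^{k+2}.$$
Let $n\to\infty$ and then $T\to\infty$. ∎
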